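\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\Pibar}{\overline{\Pi}}
\newcommand{\Mn}{M$^\natural$}

\title{Maximum Weight Strongly Stable Allocations\\
in Polymatroid Trading Networks,\\ Solved via a Lattice of Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai and Vazirani gave a combinatorial polynomial time algorithm that finds a maximum weight stable matching and a poset generating all such matchings. We extend their theorem to trading networks in which quantities may be real, agents may both buy and sell, and the feasible trades of each agent form a generalized polymatroid. Preference lists may have ties, and stability is taken in the strong sense. The algorithm is combinatorial and strongly polynomial, given evaluation oracles for the constraints. The problem contains both maximum weight stable matching and weighted polymatroid intersection.

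The proof replaces the lattice of stable matchings by a finite lattice of artificial prices. This gives further results:
\begin{itemize}
\item The weight may be any separable, piecewise linear, concave function. Without ties, upper semicontinuity can replace concavity, so fixed charges are allowed. With ties and without concavity the problem is NP-hard.
\item Preference lists can be replaced by \Mn-concave valuations, given an oracle for their demand sets and a list of $k$ possible marginal values. The number of operations is polynomial in $k$ and independent of the magnitudes of the values and quantities. Every deterministic algorithm needs $\Omega(k)$ oracle calls.
\end{itemize}
\end{abstract}

\section{Introduction}

Stable matching \cite{GS62} and polymatroid intersection \cite{Edm70} both have weighted versions that can be solved efficiently, but by different methods. The first is solved by optimizing over a distributive lattice, and the second by optimizing over an integral polytope. For the first, Mai and Vazirani \cite{MV18} give a combinatorial polynomial time algorithm that finds an optimum and builds a \emph{meta-rotation poset} whose closed sets generate all optima.

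Their theorem assumes that the market has two sides, that each agent takes one indivisible partner, and that preferences are strict. In this paper we remove the three assumptions together. The resulting problem has stable matching at one extreme and, when all agents are completely indifferent, polymatroid intersection at the other. Its feasible set is in general a nonconvex union of polytopes. For markets described by preference lists with ties and by generalized polymatroids, we give combinatorial strongly polynomial algorithms for the following tasks:
\begin{itemize}
\item deciding whether a strongly stable allocation exists, and finding one of maximum linear weight;
\item constructing a meta-rotation poset that generates all maximum weight solutions;
\item finding, among these, one that is best for all agents who only buy and one that is best for all agents who only sell.
\end{itemize}
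The main result is Theorem~\ref{thm:main}, which also covers the nonlinear weights and the valuations defined next. Its running time is a polynomial of high degree, and we claim no speedup for stable marriage itself.

\subsection{Problem definitions}\label{sec:defs}

\paragraph{Markets.}
There is a set $E=\{1,\dots,m\}$ of \emph{contracts}. Contract $e$ has a \emph{seller end} $e^+$ and a \emph{buyer end} $e^-$. Let $Q$ consist of the $2m$ ends and one more element $o$, the outside option. Quantities lie in $\K$, which is either $\R$ or $\Z$. For $x\in\K^E$ define the net supply vector $\hat x\in\K^Q$ by
\[
\hat x(e^+)=x(e),\qquad \hat x(e^-)=-x(e),\qquad \hat x(o)=0 .
\]
We write $\zeta(X)=\sum_{\alpha\in X}\zeta(\alpha)$, and $\chi_\alpha$ denotes a unit vector.

The ends are partitioned among agents. Agent $i$ owns the set $Q_i$ and has an \Mn-concave valuation $V_i:\K^{Q_i}\to\R\cup\{-\infty\}$ with bounded nonempty domain, polyhedral if $\K=\R$ (see Section~\ref{sec:mconcave}). Put $V(\zeta)=\sum_iV_i(\zeta|_{Q_i})$ if $\zeta(Q)=0$, and $V(\zeta)=-\infty$ otherwise. An \emph{allocation} is a vector $x\in\K^E$ with $V(\hat x)$ finite.

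For $\zeta$ in the domain of $V$, the \emph{slope} $\sigma_\zeta(\alpha,\beta)\in\R\cup\{-\infty\}$ is the marginal value of the direction $d=\chi_\beta-\chi_\alpha$. It equals $V(\zeta+d)-V(\zeta)$ if $\K=\Z$, and the directional derivative along $d$ if $\K=\R$. The market is \emph{tie-free} if no slope with $\alpha\ne\beta$ is zero.

\paragraph{Stability.}
The \emph{exchange graph} $H_x$ of an allocation $x$ has vertex set $E\cup\{s,t\}$. Each pair $(\alpha,\beta)$ with $\alpha\neq\beta$ and $\sigma_{\hat x}(\alpha,\beta)\ge0$ is an arc. Its tail is $e$ if $\alpha=e^-$, and $s$ if $\alpha$ is not a buyer end. Its head is $e$ if $\beta=e^+$, and $t$ if $\beta$ is not a seller end. Thus an arc entering $e$ expresses willingness to sell more of $e$, and an arc leaving $e$ willingness to buy more. An arc is \emph{strict} if its slope is positive. A \emph{blocking walk} is an $s$--$t$ walk containing a strict arc, and $x$ is \emph{strongly stable} if there is none.

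Arcs whose ends $\alpha,\beta$ belong to different agents are included only for convenience. Such an arc has slope $\sigma(\alpha,o)+\sigma(o,\beta)$, so one summand is positive or both vanish. A blocking walk through it can therefore be cut to one that ends with $(\alpha,o)$ or starts with $(o,\beta)$. In particular, in a two-sided market the definition is the usual one: no agent gains by cutting back alone, and no contract is wanted weakly by both parties and strictly by one.

\paragraph{Ordinal markets.}
A market is \emph{ordinal} if $V(\zeta)=u\cdot\zeta$ on its domain, for some $u\in\R^Q$. Each agent then has a generalized polymatroid of feasible net supply vectors, and a weak order on $Q_i\cup\{o\}$ given by $u$. The domain of $V$ consists of the $\K$-points of the base polytope of a submodular function $f:2^Q\to\K$. The input is $u$ and an evaluation oracle for $f$.

If every agent only sells or only buys, subject to a polymatroid, and $u(e^+)>u(o)>u(e^-)$ for all $e$, we obtain the model of Iwata and Yokoi \cite{IY20} with ties allowed. This includes stable marriage, with boys as sellers and $\K=\Z$. Agents constrained by capacities and flow conservation give stable flows \cite{Fle14}. If $u=0$, every allocation is strongly stable, so polymatroid intersection is included as well.

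\paragraph{General markets.}
For $\pi\in\R^Q$ let $D(\pi)$ be the set of maximizers of $V(\zeta)+\pi\cdot\zeta$, and let $\rho_\pi(X)=\max\{\zeta(X):\zeta\in D(\pi)\}$. Call $e$ \emph{binary} if $\K=\Z$ and $\zeta(e^+),-\zeta(e^-)\in\{0,1\}$ throughout the domain of $V$. A general market is presented by:
\begin{itemize}
\item an oracle returning $\rho_\pi(X)$ for given $\pi$ and $X$;
\item a bound $R\in\K$ on the absolute values of coordinates in the domain, and a number $U$ larger than every slope;
\item a finite list $\Sigma\subset\R$ containing every finite slope $\sigma_\zeta(\alpha,\beta)$ for which $\alpha$ is an end of a non-binary contract. We put $k=|\Sigma|+1$.
\end{itemize}
If $\K=\Z$, the oracle can be simulated with $\mathrm{poly}(m,\log R)$ evaluations of $V$, starting from a point of the domain \cite[Chapter 10]{Mur03}.

\paragraph{Weights.}
The weight of $x$ is $w(x)=\sum_ew_e(x(e))$. Each $w_e:\R\to\R$ is upper semicontinuous and piecewise linear, and is given by its list of pieces. Breakpoints lie in $\K$, and jumps are allowed. The \emph{maximum weight strongly stable allocation problem} asks for a strongly stable allocation maximizing $w$, or for the answer that none exists.

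\subsection{Overview of results and technical ideas}

Although no money changes hands, we certify stability by prices. A party that wants more of a contract may be charged a toll, in which case the other party receives an infinitesimal subsidy. We use two price vectors whose subsidies break ties in opposite ways. An agent who declines more of a subsidized contract under both vectors must decline it strictly. Each such \emph{price system} $p$ supports a set $F(p)$ of allocations, which is a submodular flow polytope or its set of integer points. These sets together cover exactly the strongly stable allocations (Theorem~\ref{thm:cover}).

The price systems with $F(p)\ne\emptyset$ form a distributive lattice $\Lc$ whose height does not depend on the quantities (Theorem~\ref{thm:lattice}). More precisely, points of $F(p)$ and $F(q)$ become points of $F(p\wedge q)$ and $F(p\vee q)$ after swapping some coordinates. Hence the best weight in $F(p)$ is a supermodular function of $p$, for every separable weight.

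The main step is to compute $\Lc$ (Theorem~\ref{thm:poset}). When $F(p)$ is empty, we must name a price that is higher in every member of $\Lc$ above $p$. The usual auction argument, which raises prices on a minimal overdemanded set, is not enough, because a toll can change without the other party seeing any change. We first propagate bounds on the tolled quantities. Within $m+1$ rounds a constraint is violated, or the bounds settle, or we find a cycle around which they keep growing. Each outcome either certifies $F(p)\neq\emptyset$ or identifies a price that must rise (Proposition~\ref{prop:test}).

One submodular minimization over $\Lc$ then solves the problem, provided that $w$ is concave or the market is tie-free (Theorem~\ref{thm:main}). Section~\ref{sec:limits} shows that this proviso cannot be dropped unless P${}={}$NP, and that some dependence on $k$ is necessary.

\subsection{Related results}

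Optimization over stable marriages through the rotation poset goes back to Irving, Leather and Gusfield \cite{ILG87,GI89}, and was accelerated by Feder \cite{Fed94}. For polynomially bounded integer weights, current flow algorithms \cite{CKL22} make it almost linear. Dean and Munshi \cite{DM10} solve the weighted problem for real quantities with strict lists and simple quotas, and Fleiner \cite{Fle14} reduces stable flows to that model. Fleiner \cite{Fle03} also developed the lattice and polyhedral theory for matroids with strict orders. For two polymatroids with strict orders, Iwata and Yokoi \cite{IY20} find one stable allocation in strongly polynomial time.

Faenza and Zhang \cite{FZ23} optimize over stable matchings for a class of choice functions. Karzanov \cite{Kar25a,Kar25b} treats integer choice functions. He builds a rotation poset, which allows linear optimization, in pseudopolynomial time, and in weakly polynomial time under a ``gapless'' condition. These models are two-sided, integral and without ties. They do not require valuations, so our results do not subsume them.

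With ties, the weighted problem is NP-hard under weak stability \cite{MIIMM02}. Under Irving's strong stability \cite{Irv94}, Kunysz \cite{Kun18} solves it for one-to-one markets. Kamiyama \cite{Kam22,Kam26} decides existence under matroid constraints. We know of no earlier polynomial algorithm for the weighted problem with ties and polymatroids, even in two-sided markets. Nor do we know of an earlier strongly polynomial one for two polymatroids without ties.

Several ingredients come from earlier work. Our blocking walks are modelled on the blocking chains, walks and trails of \cite{Ost08,Fle14,FJTT15}. Discrete concave valuations were brought to stable matching in \cite{EFT03,FT07} and to supply chains in \cite{IT15}, and submodular flows were applied to trading networks in \cite{CEV21}. Lemma~\ref{lem:subst} is a form of the gross substitutes property. The use of minimal violated sets follows ascending auctions \cite{DGS86,GS00} and Irving's critical sets. Shortcutting cycles of proposals and rejections appears in \cite{DM10,IY20}, and we detect the cycles by the Bellman--Ford argument, as in \cite{GS07}.

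\section{Preliminaries}

\subsection{M-concave functions}\label{sec:mconcave}

A function $V$ on $\K^Q$ is \emph{M-concave} if the following holds for all $\zeta,\zeta'$ in its domain and all $\beta$ with $\zeta'(\beta)>\zeta(\beta)$. There is an $\alpha$ with $\zeta'(\alpha)<\zeta(\alpha)$ such that, for $d=\chi_\beta-\chi_\alpha$,
\[
V(\zeta+\lambda d)+V(\zeta'-\lambda d)\ge V(\zeta)+V(\zeta').
\]
Here $\lambda=1$ if $\K=\Z$, and $\lambda$ is any sufficiently small positive number if $\K=\R$. A function is \emph{\Mn-concave} if it becomes M-concave on adding a coordinate equal to minus the sum of the others. The function $V$ of a market is M-concave and has finitely many distinct slopes. We use the following facts \cite[Chapters 4 and 6]{Mur03}.
\begin{itemize}
\item[(M1)] For $\zeta,\zeta',\beta,\alpha$ as above, $\sigma_\zeta(\alpha,\beta)+\sigma_{\zeta'}(\beta,\alpha)\ge0$.
\item[(M2)] $\sigma_\zeta(\alpha,\beta)+\sigma_\zeta(\beta,\gamma)\le\sigma_\zeta(\alpha,\gamma)$, and $\sigma_\zeta(\alpha,\alpha)=0$.
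\item[(M3)] A point $\zeta$ of the domain lies in $D(\pi)$ if and only if $\sigma_\zeta(\alpha,\beta)\le\pi(\alpha)-\pi(\beta)$ for all $\alpha,\beta$.
\item[(M4)] $\rho_\pi$ is submodular and $\K$-valued, and $D(\pi)$ is the set of $\zeta\in\K^Q$ with $\zeta(Q)=0$ and $\zeta(X)\le\rho_\pi(X)$ for all $X$.
\end{itemize}

\subsection{Ring families and their posets}\label{sec:ring}

A \emph{ring family} is a nonempty family of sets closed under union and intersection. For each element $\theta$ lying in some but not all members, let $J_\theta$ be the least member containing $\theta$. Group together the elements with equal $J_\theta$, and order the groups by inclusion of these sets. By Birkhoff's theorem, the closed (that is, downward closed) sets of this poset correspond bijectively to the members of the family. The member for a closed set is obtained by adding its groups to the least member.

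\subsection{Submodular functions}

\begin{itemize}
\item[(S1)] Let $h\in\R^Q$ have level sets $\Gamma_1,\Gamma_2,\dots$ in decreasing order of value, and put $L_j=\bigcup_{i<j}\Gamma_i$. The face of the base polytope of $\rho$ that maximizes $h$ is the base polytope of the submodular function
$X\mapsto\sum_j[\rho((X\cap\Gamma_j)\cup L_j)-\rho(L_j)]$ \cite{Edm70,Fuj05}.
\item[(S2)] Let $\psi$ be a $\K$-valued submodular function with $\psi(\emptyset)=0$. Suppose it is nonnegative on a ring family containing $\emptyset$ and the ground set. Then some $\K$-valued vector $z$ has $z(X)\le\psi(X)$ for all $X$, and $z(X)\ge0$ on the family. This is a case of Frank's separation theorem \cite{Fra82}.
\item[(S3)] A submodular function on a ring family, given by its poset, can be minimized by a combinatorial strongly polynomial algorithm \cite{Sch00,IFF01}. If it takes a negative value, an inclusion-minimal negative member is found by trying to forbid the elements one at a time.
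\item[(S4)] Minimum cost submodular flow has a combinatorial strongly polynomial algorithm, which gives an integral optimum when the constraints are integral \cite{FRZ89,FIM02}.
\end{itemize}

\section{Price Systems: Polytopes and Stability}

\subsection{Price systems and their blocks}

Prices are taken from the set
\[
\Lambda=\{\pm c+j\eps,\ \pm(c-U)+j\eps\ :\ c\in\Sigma\cup\{0\},\ j\in\Z,\ |j|\le m\},
\]
which has $O(km)$ elements. We call $j$ the \emph{coefficient} of a price and the remaining term its \emph{main part}. The number $\eps>0$ is taken so small that:
\begin{itemize}
\item prices compare lexicographically, main part first;
\item nonzero slopes have absolute value more than $2m\eps$, and all slopes are less than $U-2m\eps$;
\item if $\pi=c+\eps h\in\Lambda^Q$ has main parts $c$ and coefficients $h$, then $D(\pi)$ is the set of maximizers of $h$ over $D(c)$.
\end{itemize}
The last condition amounts to $D(\pi)\subseteq D(c)$. This follows from (M3) for small $\eps$, since there are finitely many prices and slopes. The algorithm stores a price as a pair and never needs the value of $\eps$.

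Put $b_1(e)=e$ and $b_2(e)=m+1-e$. The index $\tau$ always ranges over $\{1,2\}$. A \emph{price system} is a pair $p=(p_1,p_2)$ of vectors in $\Lambda^Q$ with $p_1(o)=p_2(o)=0$ that satisfies two conditions.
\begin{itemize}
\item[(P1)] For every $\alpha$, the prices $p_1(\alpha)$ and $p_2(\alpha)$ have the same main part, and their coefficients have the same sign ($-$, $0$ or $+$).
\item[(P2)] Every contract $e$ has one of three \emph{statuses}, the same for both $\tau$:
\[
\begin{array}{lll}
\text{low:}&p_\tau(e^+)<0,&p_\tau(e^-)=-b_\tau(e)\eps;\\
\text{middle:}&p_\tau(e^+)=0,&p_\tau(e^-)=0;\\
\text{high:}&p_\tau(e^+)=b_\tau(e)\eps,\quad&p_\tau(e^-)>0.
\end{array}
\]
\end{itemize}
The status of a contract is the sign of any one of its four prices. Price systems are closed under coordinatewise minimum $\wedge$ and maximum $\vee$. For (P2) this is immediate. For (P1) it holds because the map $c+j\eps\mapsto(c,\operatorname{sign}j)$ preserves the lexicographic order. Define
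\[
F(p)=\{x\in\K^E:\hat x\in D(p_1)\cap D(p_2)\},
\]
and call $p$ \emph{feasible} if $F(p)\ne\emptyset$.

The seller ends of low contracts and the buyer ends of high contracts are \emph{tolled}, and they form a set $T$. For $a\in T$, the other end $\bar a$ of the same contract is \emph{subsidized}. Let $Q_0$ consist of $o$ and the ends of middle contracts. We abbreviate $\rho_{p_\tau}$ to $\rho_\tau$. A \emph{$\tau$-block} is a level set of the coefficients of $p_\tau$, and the \emph{zero block} is the one with coefficient $0$.

\begin{lemma}\label{lem:blocks}
Let $p$ be a price system.
\begin{enumerate}
\item[(a)] $\rho_\tau$ can be evaluated with $O(m)$ oracle calls, and $D(p_\tau)$ is the product of its projections on the $\tau$-blocks. The sum $\zeta(\Gamma)$ is constant on $D(p_\tau)$ for each $\tau$-block $\Gamma$.
\item[(b)] The zero block consists of $Q_0$ and some tolled ends. It is the same for both $\tau$, and $\rho_1=\rho_2$ on its subsets. Every other block consists of tolled ends and at most one subsidized end.
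\item[(c)] A vector $x\in\K^E$ lies in $F(p)$ if and only if $\hat x(X)\le\rho_\tau(X)$ for both $\tau$ and every $X$ contained in a $\tau$-block.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p_\tau=c+\eps h_\tau$ and apply (S1) to $\rho_c$ and $h_\tau$. This gives (a), and shows that $\rho_\tau(X)=\sum_\Gamma\rho_\tau(X\cap\Gamma)$. Since $\hat x(Q)=0$, part (c) follows from (M4).

By (P1), the zero block and the set $L=\{\alpha:h_\tau(\alpha)>0\}$ do not depend on $\tau$. On subsets of the zero block, $\rho_\tau(X)=\rho_c(X\cup L)-\rho_c(L)$. Finally, the subsidized ends have distinct nonzero coefficients. This gives (b).
\end{proof}

\subsection{Price systems characterize strong stability}

In this subsection $\sigma$ stands for $\sigma_{\hat x}$.

\begin{lemma}\label{lem:sound}
Every $x\in F(p)$ is strongly stable.
\end{lemma}

\begin{proof}
By (M3), each arc $(\alpha,\beta)$ of $H_x$ satisfies $0\le\sigma(\alpha,\beta)\le p_\tau(\alpha)-p_\tau(\beta)$ for both $\tau$. By (P2), every contract $g$ has $p_\tau(g^-)\ge-b_\tau(g)\eps$ and $p_\tau(g^+)\le b_\tau(g)\eps$.

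Suppose $\alpha=e^-$ with $e$ low. Then $p_\tau(\beta)\le-b_\tau(e)\eps$ for both $\tau$. This excludes $\beta=o$. It also excludes $\beta=g^-$ with $g\ne e$, because $b_\tau(g)<b_\tau(e)$ for one $\tau$. So $\beta$ is a seller end with a negative price. Thus an arc leaving a low contract enters a low contract. In the same way, an arc entering a high contract leaves a high contract.

An $s$--$t$ walk therefore visits only middle contracts. Each of its arcs $(\alpha,\beta)$ has $p_1(\alpha)\le m\eps$ and $p_1(\beta)\ge-m\eps$. Its slope is at most $2m\eps$, and hence is zero.
\end{proof}

\begin{lemma}\label{lem:complete}
Every strongly stable allocation $x$ lies in $F(p)$ for some price system $p$.
\end{lemma}

\begin{proof}
Declare a contract high if $H_x$ has a walk from it to $t$ containing a strict arc. Call a strict arc a \emph{seed} if its tail is not a high contract. The head of a seed cannot reach $t$, since otherwise its tail would be high or there would be a blocking walk. Declare low the heads of seeds and all vertices reachable from them. None of these reaches $t$, so they are contracts and are not high. The remaining contracts are middle. By construction and stability:
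\begin{itemize}
\item[($*$)] An arc with a low tail has a low head. An arc with a high head has a high tail. A strict arc has a high tail or a low head.
\end{itemize}

\textbf{Claim.} Let $(\alpha,\beta)$ be an arc. If $\alpha$ is an end of a low contract, so is $\beta$. If $\beta$ is an end of a high contract, so is $\alpha$.

The first statement follows from ($*$) when $\alpha$ is a buyer end. Let $\alpha=e^+$ with $e$ low. Some arc $(\alpha',e^+)$ is a seed or has a low tail. By (M2), $\sigma(\alpha',\beta)\ge\sigma(\alpha',e^+)$. If $\beta\ne\alpha'$, then $(\alpha',\beta)$ is again a seed or has a low tail, so its head is low. If $\beta=\alpha'$, then $(\alpha',e^+)$ is not strict, so $\beta$ is the buyer end of a low contract.

The second statement follows from ($*$) when $\beta$ is a seller end. Let $\beta=e^-$ with $e$ high, and let $(e^-,\beta')$ begin a walk to $t$ containing a strict arc. By (M2), $\sigma(\alpha,\beta')\ge\sigma(e^-,\beta')$. If $\alpha\ne\beta'$, replace the first arc of the walk by $(\alpha,\beta')$. The walk still contains a strict arc, so it does not start at $s$, and its first vertex is high. If $\alpha=\beta'$, the first arc is not strict, so its head is a high contract with seller end $\alpha$. This proves the claim.

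Fix $\tau$ and define bounds as follows, with both bounds zero on $o$ and on the ends of middle contracts:
\[
\begin{array}{c|cccc}
&e^+,\ e\text{ low}&e^-,\ e\text{ low}&e^+,\ e\text{ high}&e^-,\ e\text{ high}\\\hline
\lo&-U&-b_\tau(e)\eps&b_\tau(e)\eps&\eps\\
\up&-\eps&-b_\tau(e)\eps&b_\tau(e)\eps&+\infty
\end{array}
\]
We show that
\begin{equation}\label{eq:bounds}
\sigma(\alpha,\beta)\le\up(\alpha)-\lo(\beta)\qquad\text{for all }\alpha,\beta .
\end{equation}
By the choice of $\eps$, this is clear if $\alpha=\beta$, if the slope is negative, if $\alpha$ is a high buyer end, or if $\beta$ is a low seller end. In the remaining case $(\alpha,\beta)$ is an arc whose tail is not high and whose head is not low. Its slope is zero by ($*$). There are three possibilities.
\begin{itemize}
\item $\alpha$ is an end of a low contract. By ($*$) and the claim, $\alpha$ is a seller end and $\beta$ is a low buyer end. So $\up(\alpha)=-\eps\ge\lo(\beta)$.
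\item $\beta$ is an end of a high contract. Likewise $\beta$ is a buyer end and $\alpha$ is a high seller end. So $\up(\alpha)\ge\eps=\lo(\beta)$.
\item Neither holds. Then $\up(\alpha)\ge0\ge\lo(\beta)$.
\end{itemize}

Now put $p_\tau(\alpha)=\max_{\beta\in Q}[\sigma(\alpha,\beta)+\lo(\beta)]$. The term $\beta=\alpha$ and \eqref{eq:bounds} give $\lo\le p_\tau\le\up$, so $p_\tau(o)=0$ and (P2) holds. The main part of each term and the sign of its coefficient do not depend on $\tau$, so (P1) holds. By (M2), $p_\tau(\alpha)\ge\sigma(\alpha,\beta)+p_\tau(\beta)$. Hence $\hat x\in D(p_\tau)$ by (M3).

All these prices lie in $\Lambda$, except possibly at the tolled end of a binary contract $e$. A low contract has an entering arc and a high contract has a leaving arc, so such an $e$ has $x(e)=0$. If $e$ is low, then $\sigma(e^+,\beta)=-\infty$ for $\beta\ne e^+$, and $p_\tau(e^+)=-U\in\Lambda$. If $e$ is high, then $\sigma(\alpha,e^-)=-\infty$ for $\alpha\ne e^-$. We may then raise both prices of $e^-$ to $U\in\Lambda$ without violating (M3).
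\end{proof}

The two lemmas together yield:

\begin{theorem}\label{thm:cover}
The set of strongly stable allocations is the union of the sets $F(p)$ over all price systems $p$.
\end{theorem}

\section{Price Systems: Combinatorial Algorithm}

\subsection{The feasible price systems form a lattice}

The lattice structure and the algorithm both rest on one inequality.

\begin{lemma}\label{lem:subst}
Let $\pi\le\pi'$, let $N=\{\alpha:\pi(\alpha)<\pi'(\alpha)\}$, and let $\zeta'\in D(\pi')$. Then for every $X\subseteq Q$,
\[
\zeta'(X\setminus N)\le\rho_\pi(X)-\rho_\pi(X\cap N).
\]
\end{lemma}

\begin{proof}
Among the points $\zeta\in D(\pi)$ with $\zeta(N)=\rho_\pi(N)$, take one closest to $\zeta'$ in the $\ell_1$ norm. Suppose $\zeta'(\beta)>\zeta(\beta)$ for some $\beta\notin N$, and take $\alpha$ as in (M1). By (M3),
\[
0\le\sigma_\zeta(\alpha,\beta)+\sigma_{\zeta'}(\beta,\alpha)
\le\pi(\alpha)-\pi(\beta)+\pi'(\beta)-\pi'(\alpha)=\pi(\alpha)-\pi'(\alpha)\le0 .
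\]
So $\alpha\notin N$ and $\sigma_\zeta(\alpha,\beta)=\pi(\alpha)-\pi(\beta)$. Move $\zeta$ along $\chi_\beta-\chi_\alpha$, by a unit step if $\K=\Z$ and by a small step if $\K=\R$. It stays in $D(\pi)$, keeps $\zeta(N)$, and gets closer to $\zeta'$, a contradiction. Thus $\zeta'\le\zeta$ outside $N$, and
\[
\zeta'(X\setminus N)\le\zeta(X\cup N)-\zeta(N)\le\rho_\pi(X\cup N)-\rho_\pi(N)\le\rho_\pi(X)-\rho_\pi(X\cap N).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:swap}
Let $x\in F(p)$ and $y\in F(q)$. Define
\[
z(e)=\begin{cases}
\min\{x(e),y(e)\}&\text{if $e$ is low in both $p$ and $q$,}\\
\max\{x(e),y(e)\}&\text{if $e$ is high in both,}\\
y(e)&\text{if the status of $e$ is lower in $q$ than in $p$,}\\
x(e)&\text{otherwise,}
\end{cases}
\]
and $z'=x+y-z$. Then $z\in F(p\wedge q)$ and $z'\in F(p\vee q)$.
\end{lemma}

\begin{proof}
Let $r=p\wedge q$. Blocks, tolled ends, $Q_0$ and $\rho_\tau$ refer to $r$. Fix $\tau$. Let $N_p$ and $N_q$ be the sets on which $p_\tau$ and $q_\tau$, respectively, exceed $r_\tau$. These sets are disjoint. Let $\mu$ equal $\hat y$ on $N_p$ and $\hat x$ elsewhere. Apply Lemma~\ref{lem:subst} to $\hat x$ and $X$, and then to $\hat y$ and $X\cap N_p$. We obtain
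\[
\mu(X)=\hat x(X\setminus N_p)+\hat y(X\cap N_p)\le\rho_\tau(X)\qquad\text{for all }X.
\]
The same holds for the vector $\mu'$ that equals $\hat x$ on $N_q$ and $\hat y$ elsewhere.

Say that $x$ is \emph{eligible} for a contract if its status is the same in $p$ and $r$, and likewise for $y$ and $q$. At each end, $\mu$ and $\mu'$ copy an allocation whose price there equals $r_\tau$. Such an allocation is eligible. We compare $\hat z$ with these two vectors.
\begin{itemize}
\item At a tolled end, $\hat z$ is the smallest net supply of an eligible allocation. So it is at most both $\mu$ and $\mu'$.
\item At a subsidized end, $\hat z$ copies an eligible allocation, and the status determines the price. So $\hat z$ equals $\mu$ there if it copies $x$, and equals $\mu'$ if it copies $y$.
\item On $Q_0$ we have $\hat z=\mu$ by the definition of $z$.
\end{itemize}
By Lemma~\ref{lem:blocks}(b), on each block either $\hat z\le\mu$ or $\hat z\le\mu'$. Lemma~\ref{lem:blocks}(c) gives $z\in F(r)$.

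For $z'$, \emph{reverse} the market: exchange the roles of the two ends of every contract, replace $V(\zeta)$ by $V(-\zeta)$, and negate all prices. This preserves each set $F(p)$, exchanges low with high, and exchanges $\wedge$ with $\vee$. In the reversed market, the construction above applied to $(y,x)$ produces $z'$.
\end{proof}

\begin{theorem}\label{thm:lattice}
The set $\Lc$ of feasible price systems is closed under $\wedge$ and $\vee$. Every chain of price systems has length $O(km^2)$.
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:swap}. For the second, there are $4m$ prices that can vary, each with $O(km)$ values.
\end{proof}

\subsection{Finding a price that must rise}

Fix a price system $p$. A \emph{target} is a pair $(q,y)$, where $q\ge p$ is a price system and $y\in F(q)$. For a target, put $N_\tau=\{\alpha:q_\tau(\alpha)>p_\tau(\alpha)\}$. A pair $(\tau,\alpha)$ is \emph{forced} if $\alpha\in N_\tau$ for every target. Our aim is to find a forced pair or a point of $F(p)$.

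If a contract has different statuses in $p$ and $q$, both its ends lie in $N_1\cap N_2$. If it has the same status, only its tolled end can lie in $N_1\cup N_2$. For a target and $a\in T$, define
\[
\eta(a)=\begin{cases}\hat y(a)&\text{if the contract of $a$ has the same status in $p$ and $q$,}\\
+\infty&\text{otherwise.}\end{cases}
\]
The algorithm computes lower bounds $\xi\in\R^T$ on $\eta$ that hold for all targets. A set $Y\subseteq T$ is \emph{$\tau$-violated} if $\xi(Y)>\rho_\tau(Y)$. We call $\xi$ \emph{$\tau$-safe} if there is no such set.

\begin{lemma}\label{lem:rules}
Fix a target, an index $\tau$ and a vector $\xi\le\eta$. For $X\subseteq Q\setminus T$ and $Y\subseteq T$ put $g(X,Y)=\rho_\tau(X\cup Y)-\xi(Y)$. Then
\begin{equation}\label{eq:key}
\hat y(X\setminus N_\tau)\le g(X,Y)-g(X\cap N_\tau,Y\cap N_\tau).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] Every inclusion-minimal $\tau$-violated set is contained in $N_\tau$.
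\item[(b)] If $\xi$ is $\tau$-safe, then $\eta(a)\ge\xi(Y)-\rho_\tau(Y\cup\{\bar a\})$ for all $a\in T$ and $Y\subseteq T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:subst} to $X\cup Y$, and use $\hat y=\eta\ge\xi$ on $T\setminus N_\tau$. This gives \eqref{eq:key}. With $X=\emptyset$ it shows that $Y\cap N_\tau$ is violated whenever $Y$ is, which gives (a).

For (b) we may assume that $\eta(a)$ is finite. Then $\bar a\notin N_\tau$ and $\hat y(\bar a)=-\eta(a)$. Take $X=\{\bar a\}$ in \eqref{eq:key}, and note that $g(\emptyset,Y\cap N_\tau)\ge0$ by safety.
\end{proof}

The propagation routine starts with $\xi^0(a)=-R$ for all $a\in T$. It performs the following round for $j=0,1,\dots,m$.
\begin{enumerate}
\item If $\xi^j$ is not $\tau$-safe for some $\tau$, find a minimal $\tau$-violated set. Return $(\tau,a)$ for any element $a$ of it.
\item For each $a\in T$, set
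\[
\xi^{j+1}(a)=\max\Big\{\xi^j(a),\ \max_{\tau,\ Y\subseteq T}\big[\xi^j(Y)-\rho_\tau(Y\cup\{\bar a\})\big]\Big\}.
\]
\item If $\xi^{j+1}=\xi^j$, stop. We say that the bounds have \emph{settled}.
\end{enumerate}
A round takes $O(m)$ submodular minimizations, and all the vectors lie in $\K^T$. By induction and Lemma~\ref{lem:rules}(b), every computed $\xi^j$ is at most $\eta$ for every target. So a pair returned in Step 1 is forced, by Lemma~\ref{lem:rules}(a). The next two lemmas handle the other outcomes.

\begin{lemma}\label{lem:settled}
If the bounds settle, then $O(m)$ further calls to a submodular minimization algorithm suffice to certify that $p$ is feasible or to find a forced pair. Each function value in these calls is itself computed by one submodular minimization.
\end{lemma}

\begin{proof}
Let $\xi$ be the final vector. For $X\subseteq Q_0$ define
\[
\psi(X)=\min_{Y\subseteq T}\,[\rho_1(X\cup Y)-\xi(Y)].
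\]
This is a partial minimum of a submodular function, so it is submodular. Safety gives $\psi(\emptyset)=0$. Call $X\subseteq Q_0$ \emph{paired} if it contains both ends or neither end of each contract. The paired sets form a ring family, over which we minimize $\psi$.

\textbf{Case 1:} $\psi\ge0$ on paired sets. Take $z$ from (S2). It has $z(o)\ge0$ and $z(e^+)+z(e^-)\ge0$. Put $x(e)=z(e^+)$ on middle contracts, so that $\hat x\le z$ on $Q_0$. Define $x$ on the other contracts by $\hat x(a)=\xi(a)$ for $a\in T$.

We check Lemma~\ref{lem:blocks}(c). Subsets of $T$ satisfy it by safety. Sets $Y\cup\{\bar a\}$ with $Y\subseteq T$ satisfy it because $\hat x(\bar a)=-\xi(a)$ and the bounds have settled. Subsets of the zero block satisfy it for $\tau=1$ by the definition of $\psi$, and hence also for $\tau=2$. By Lemma~\ref{lem:blocks}(b) there are no other cases. So $x\in F(p)$.

\textbf{Case 2:} some paired set is negative. Let $X$ be an inclusion-minimal one, and let $Y$ attain $\psi(X)$. For any target, the sets $X\cap N_1$ and $X\setminus N_1$ are paired. In particular $\hat y(X\setminus N_1)=0$. Now \eqref{eq:key} with $\tau=1$ gives
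\[
\psi(X\cap N_1)\le g(X\cap N_1,Y\cap N_1)\le g(X,Y)=\psi(X)<0.
\]
By minimality, $X\subseteq N_1$. The set $X$ is nonempty, and $(1,\alpha)$ is forced for each $\alpha\in X$.
\end{proof}

\begin{lemma}\label{lem:cycle}
If the routine completes all $m+1$ rounds without returning or settling, a forced pair can be found with $O(m)$ further submodular minimizations.
\end{lemma}

\begin{proof}
The vectors $\xi^0,\dots,\xi^m$ are safe for both $\tau$. We construct $a_{m+1},a_m,\dots,a_1\in T$ with $\xi^j(a_j)>\xi^{j-1}(a_j)$. The element $a_{m+1}$ exists because the bounds did not settle. Given $a_{j+1}$ with $j\ge1$, Step 2 supplies $\tau_j$ and $Y_j$ with
\begin{equation}\label{eq:trace}
\xi^{j+1}(a_{j+1})=\xi^j(Y_j)-\rho_{\tau_j}(Y_j\cup\{\bar a_{j+1}\}).
\end{equation}
The same choice was available one round earlier, so $\xi^j(Y_j)>\xi^{j-1}(Y_j)$. We can therefore choose $a_j$ in $Y_j$.

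Since $|T|\le m$, there are $i<l$ with $a_i=a_l$. Then $\Delta=\xi^l(a_l)-\xi^i(a_i)$ is positive. For $i\le j<l$ compute
\[
\gamma_j=\min\{\rho_{\tau_j}(Y)-\xi^j(Y):a_j\in Y\subseteq T\}\ge0 .
\]
This is the largest amount that can be added to $\xi^j(a_j)$ while keeping $\xi^j$ $\tau_j$-safe. Let $\gamma$ be the smallest of these numbers, and let $n$ be the first index attaining it. We claim that $(\tau_n,a_n)$ is forced.

Fix a target and put $d_j=\eta(a_j)-\xi^j(a_j)\in[0,+\infty]$. The vector $\xi^j+\min\{d_j,\gamma_j\}\chi_{a_j}$ is at most $\eta$ and is $\tau_j$-safe. Apply Lemma~\ref{lem:rules}(b) to it, with $a_{j+1}$ and $Y_j$. By \eqref{eq:trace},
\[
d_{j+1}\ge\min\{d_j,\gamma_j\}\qquad(i\le j<l).
\]
Chaining these inequalities gives $d_i-\Delta=d_l\ge\min\{d_i,\gamma\}$. Hence $d_i>\gamma$, whether $d_i$ is finite or not. Chaining only up to $n$ gives
\[
d_n\ge\min\{d_i,\gamma_i,\dots,\gamma_{n-1}\}>\gamma_n .
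\]
Choose a real $\lambda$ with $\gamma_n<\lambda\le d_n$. The vector $\xi^n+\lambda\chi_{a_n}$ is at most $\eta$ and has a $\tau_n$-violated set. Every such set contains $a_n$, because $\xi^n$ is safe. Lemma~\ref{lem:rules}(a) gives $a_n\in N_{\tau_n}$.
\end{proof}

We have proved:

\begin{proposition}\label{prop:test}
Given a price system $p$, a combinatorial algorithm with $\mathrm{poly}(m)$ operations and oracle calls either certifies that $p$ is feasible or finds a forced pair.
\end{proposition}

\subsection{Generating all feasible price systems}

Encode a price system by the set $J(p)$ of triples $(\tau,\alpha,\lambda)$ with $\lambda\in\Lambda$ and $p_\tau(\alpha)\ge\lambda$. There are $O(km^2)$ triples. If $\Lc\ne\emptyset$, Theorem~\ref{thm:lattice} makes $\{J(p):p\in\Lc\}$ a ring family. Let $\Pi$ be its poset. The elements of $\Pi$ play the part of rotations.

\begin{theorem}\label{thm:poset}
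A combinatorial algorithm with $\mathrm{poly}(m,k)$ operations and oracle calls decides whether $\Lc$ is empty, and otherwise constructs its least element and the poset $\Pi$.
\end{theorem}

\begin{proof}
Given a price system $p$ and a triple $(\tau,\alpha,\lambda)$, the price systems $q\ge p$ with $q_\tau(\alpha)\ge\lambda$ are closed under $\wedge$. Conditions (P1) and (P2) concern each contract separately. So the least such $q$, if there is one, differs from $p$ at most on the contract of $\alpha$. It is found by inspecting $O(|\Lambda|^2)$ possibilities.

To find the least feasible system above $p$, apply Proposition~\ref{prop:test}. If it returns a forced pair $(\tau,\alpha)$, replace $p$ by the least price system $q\ge p$ with $q_\tau(\alpha)>p_\tau(\alpha)$, and repeat. If there is no such $q$, there is no target. No step changes the set of targets, and there are $O(km^2)$ steps.

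Run this procedure from the least price system, and also from the least price system containing each triple. By Section~\ref{sec:ring}, the results determine $\Pi$.
\end{proof}

\section{Maximum Weight Strongly Stable Allocation Problem}

\subsection{The reduction}

For $p\in\Lc$ let $W(p)=\max\{w(x):x\in F(p)\}$. The maximum exists because $F(p)$ is compact and $w$ is upper semicontinuous. By Theorem~\ref{thm:cover}, the problem is to maximize $W$ over $\Lc$.

\begin{lemma}\label{lem:super}
$W(p)+W(q)\le W(p\wedge q)+W(p\vee q)$ for all $p,q\in\Lc$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:swap} to maximizers $x\in F(p)$ and $y\in F(q)$. For every $e$, the pair $z(e),z'(e)$ is a permutation of $x(e),y(e)$. Hence $w(z)+w(z')=w(x)+w(y)$.
\end{proof}

It remains to evaluate $W$.

\begin{lemma}\label{lem:concave}
If every $w_e$ is concave, then for $p\in\Lc$ a maximizer of $w$ over $F(p)$ is found by one minimum cost submodular flow computation.
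\end{lemma}

\begin{proof}
Write $p_\tau=c+\eps h_\tau$. Since $D(p_1)\cap D(p_2)$ is nonempty, it is the set of maximizers of $h_1+h_2$ over $D(c)$. By (S1) it consists of the $\K$-points of a base polytope whose submodular function we can evaluate. The vector $\hat x$ is the boundary of the flow $x$ in the digraph on $Q$ with arcs $e^+e^-$. So $F(p)$ is a set of submodular flows. Replace each arc by parallel arcs, one for each linear piece of $w_e$, and apply (S4).
\end{proof}

\begin{lemma}\label{lem:box}
Let the market be tie-free and let $x\in F(p)$. There are vectors $v_1,\dots,v_n\in\{0,\pm1\}^E$ with disjoint supports, and closed intervals $I_1,\dots,I_n$, such that
\[
F(p)=\Big\{x+\sum_j\lambda_jv_j:\lambda_j\in I_j\cap\K\Big\}.
\]
A maximizer of any weight $w$ over $F(p)$ can be found with a number of operations and oracle calls polynomial in $m$ and the number of pieces of $w$.
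\end{lemma}

\begin{proof}
Let $G_\tau$ be the digraph on $T$ with an arc $a'\to a$ whenever $a'$ lies in the $\tau$-block of $\bar a$. By Lemma~\ref{lem:blocks}(b), all out-degrees are at most one. Take $y\in F(p)$ and put $\delta=\hat y-\hat x$. The sum of $\delta$ over each block is zero, so
\[
\delta(a)=\sum_{a'\to a}\delta(a')\qquad(a\in T).
\]
No arc leaves a cycle of $G_\tau$. By induction along the acyclic part, $\delta$ vanishes at every vertex outside the cycles. It is then constant on each cycle.

In particular $\delta$ vanishes on the tolled ends of the zero block. By Lemma~\ref{lem:blocks}(a), the vector equal to $\hat y$ on that block and to $\hat x$ elsewhere lies in $D(p_1)$. It differs from $\hat x$ only on $Q_0$, where prices are zero. If it differed at all, (M1) and (M3) would give a zero slope between distinct elements. Hence $y=x$ on middle contracts.

Call a contract \emph{moving} if its quantity is not constant on $F(p)$. The tolled ends of moving contracts form a union of cycles of $G_1$, and also a union of cycles of $G_2$. Let $C_1,\dots,C_n$ be the connected components of the union of all these cycles. Let $v_j$ be supported on the contracts of $C_j$, with $\hat v_j=1$ on $C_j$. Every $y\in F(p)$ then has the form $x+\sum_j\lambda_jv_j$.

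Suppose a $\tau$-block contains the tolled end of a moving contract. That end has an outgoing arc in $G_\tau$, so the block contains a subsidized end $\bar a$. All moving contracts with an end in this block belong to the component of $a$. Any other block contains at most one end of a moving contract. So each inequality of Lemma~\ref{lem:blocks}(c) involves at most one $\lambda_j$, which proves the formula.

A point $x$, the moving contracts and the intervals are found by minimizing and maximizing each coordinate with Lemma~\ref{lem:concave}. Up to a constant, the weight is a sum of upper semicontinuous piecewise linear functions of the separate $\lambda_j$. Each attains its maximum at a breakpoint or at an endpoint of $I_j$.
\end{proof}

\subsection{The sublattice of optimal prices and its meta-rotations}

Let $\Lc'$ be the set of maximizers of $W$ over $\Lc$. By Lemma~\ref{lem:super} it is a sublattice. Following \cite{MV18}, we call the poset $\Pibar$ of the ring family $\{J(p):p\in\Lc'\}$ the \emph{meta-rotation poset}. Each of its elements is a union of elements of $\Pi$. Let $p_C\in\Lc'$ be the price system generated by a closed set $C$ of $\Pibar$.

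\begin{theorem}\label{thm:main}
Let a market and a weight $w$ be given as in Section~\ref{sec:defs}. Suppose that every $w_e$ is concave, or that the market is tie-free. There is a combinatorial algorithm that reports that no strongly stable allocation exists, or else finds:
\begin{enumerate}
\item[(a)] a maximum weight strongly stable allocation;
\item[(b)] the poset $\Pibar$, which has $O(km^2)$ elements, together with the map $C\mapsto p_C$. An allocation is a maximum weight strongly stable allocation if and only if it maximizes $w$ over $F(p_C)$ for some closed set $C$.
\end{enumerate}
The number of arithmetic operations and oracle calls is polynomial in $m$, $k$ and the number of pieces of $w$. For ordinal markets, with real or integer quantities, one may take $k=O(m)$, and the algorithm is strongly polynomial given an evaluation oracle for $f$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:cover} and~\ref{thm:poset} we can decide existence and construct $\Pi$. The function $-W$ is submodular on the closed sets of $\Pi$ by Lemma~\ref{lem:super}. We evaluate it by Lemma~\ref{lem:concave} or Lemma~\ref{lem:box}. Minimizing it by (S3) gives $p\in\Lc'$, and a maximizer of $w$ over $F(p)$ proves (a).

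Requiring $J(p)$ to contain one triple, to omit another, or both, leaves a ring family or the empty family. So one more minimization decides whether some member of $\Lc'$ meets such a requirement. The answers for all triples and pairs of triples determine the least member of $\Lc'$ and the least member containing each triple. This gives $\Pibar$. The characterization in (b) follows from Theorem~\ref{thm:cover} and the definition of $\Lc'$.

In an ordinal market the finite slopes are differences $u(\beta)-u(\alpha)$, and stability depends only on their signs. Replace the values of $u$ by their ranks in $\{0,\dots,2m\}$. We may then take $\Sigma=\{-2m,\dots,2m\}$, $U=2m+1$ and $R=\max_\alpha\max\{|f(\{\alpha\})|,|f(Q\setminus\{\alpha\})|\}$. The oracle for $\rho_\pi$ is obtained by applying (S1) to $f$ and $u+\pi$. The entries of each $\xi^j$ are integer combinations of polynomially many values of $f$, with coefficients $m^{O(m)}$. So they have polynomial size for rational input, and the subroutines (S3) and (S4) are strongly polynomial.
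\end{proof}

For stable marriage with linear weights, this finds an optimal matching and a poset generating all of them, as in \cite{MV18}. One difference is that our closed sets correspond bijectively to optimal price systems, and several of these may support the same allocation.

\subsection{Further consequences and limits}

\subsubsection{Buyer-optimal and seller-optimal solutions}

\begin{proposition}
Let $w$ be linear, and suppose a strongly stable allocation exists. Among those of maximum weight, one is simultaneously best for all agents who own only buyer ends. Likewise one is best for all agents who own only seller ends. Both can be found within the bounds of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
Let $p$ be the least member of $\Lc'$, with main part $c$. Among the maximizers of $w$ over $F(p)$, let $x$ maximize the total quantity on high contracts. By complementary slackness these maximizers again form a set of submodular flows, so $x$ is found by (S4).

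Let $y$ be any maximum weight strongly stable allocation. Then $y\in F(q)$ for some $q\in\Lc'$, and $q\ge p$. The allocations $z,z'$ of Lemma~\ref{lem:swap} are both optimal, and $z\in F(p)$. On the high contracts of $p$ we have $z=\max\{x,y\}$. The choice of $x$ therefore gives $y\le x$ on these contracts.

Let agent $i$ own only buyer ends. Since $\hat x\in D(c)$ and $c(o)=0$, the restriction $\hat x|_{Q_i}$ maximizes $V_i(\zeta)+c\cdot\zeta$. On $Q_i$ the vector $c$ vanishes except at ends of high contracts, where $c\ge0$ and $\hat y\ge\hat x$. Hence $V_i(\hat x|_{Q_i})\ge V_i(\hat y|_{Q_i})$. The statement for sellers follows by reversal, using the greatest member of $\Lc'$.
\end{proof}

\subsubsection{The hypotheses are needed}\label{sec:limits}

\begin{proposition}
With ties and nonconcave weights, the problem is NP-hard for explicitly given ordinal markets.
\end{proposition}

\begin{proof}
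Take a \textsc{Subset Sum} instance $a_1,\dots,a_m,B$. One seller and one buyer share $m$ contracts. Both require $0\le x(e)\le a_e$ and $\sum_ex(e)=B$, and $u=0$. Every allocation is strongly stable. Let $w_e(\lambda)=-\min\{\lambda,a_e-\lambda\}$. Allocations have weight at most zero, and weight zero is attained exactly when some subset sums to $B$.
\end{proof}

\begin{proposition}
Every deterministic algorithm for general markets needs $\Omega(k)$ oracle calls. This holds even for tie-free integer markets with two agents, three contracts and a linear weight.
\end{proposition}

\begin{proof}
One seller and one buyer each require $x_1,x_2,x_3\ge0$ and $x_1+x_2+x_3=n$. The seller's value is $2x_1+x_2$. The buyer's value is $-2x_1^2-2x_2^2-2x_2$. Thus the $j$th units of contracts 1, 2 and 3 are worth $-4j+2$, $-4j$ and $0$ to the buyer. Let $w(x)=x_2-x_1$. If $x_2>x_1$, both agents gain by exchanging a unit of contract 2 for a unit of contract 1. So no strongly stable allocation has positive weight.

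For $1\le j\le n/2$, obtain market $j$ by adding $3$ to the buyer's value whenever $x_2=j$. Units $j$ and $j+1$ of contract 2 are now worth $-4j+3$ and $-4j-7$, so marginal values still decrease. All these valuations are separable concave functions on a simplex, and hence M-concave. All the markets are tie-free and have integer slopes of absolute value $O(n)$. They share a presentation with the same $R$, $U$ and $\Sigma$, and with $k=\Theta(n)$.

In market $j$, consider the allocation $(j-1,\,j,\,n-2j+1)$. The seller loses by taking more of contract 3, and the buyer loses by taking more of contract 1 or 2. It is therefore strongly stable, and it has weight $1$.

A query at prices $\pi$ can distinguish market $j$ from the original only if, in the original, the buyer's best payoff subject to $x_2=j$ is within $3$ of the best payoff overall. As a function of $j$, this constrained payoff has second differences at most $-4$. So at most three values of $j$ qualify. After fewer than $\lfloor n/2\rfloor/3$ queries to the original market, some market $j$ is consistent with all the answers, and no output is correct for both.
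\end{proof}

\end{document}
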